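\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\seq}{\mathit{seq}}

\title{Approximation schemes and dichotomies for coupled-tasks scheduling according to topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization for coupled-tasks on one processor, when two tasks may overlap only if they are adjacent in a compatibility graph. We give a polynomial-time approximation scheme (PTAS) for tasks with arbitrary processing and idle times on every class of graphs that excludes a fixed minor. For stretched tasks, whose three durations are equal, we give a second PTAS when incompatibilities come from shared channels and each task uses a bounded number of given channels. This covers complete and complete multipartite graphs. In contrast, stretched tasks are APX-hard on cographs. Assuming $\mathcal P\neq\mathcal{NP}$, we then decide whether a PTAS exists for every class closed under topological minors, every class defined by finitely many forbidden subgraphs, and every class defined by one forbidden induced subgraph.
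\end{abstract}

\section{Introduction and model}

A radar or a sonar uses its processor twice for each measurement: once to emit a pulse and once, after a fixed delay, to receive the echo. Other measurements can use the processor in between, provided that their signals do not interfere with the pending one. Shapiro \cite{Sha} modelled such measurements as \emph{coupled-tasks}. Simonin, Darties, Giroudeau and K\"onig \cite{SDGK} added a \emph{compatibility graph} to describe interference.

An instance is a graph $G=(V,E)$ whose $n$ vertices are the tasks. A task $v$ is a triple of integers $(a_v,l_v,b_v)$ written in binary, with $a_v,b_v\ge1$ and $l_v\ge0$. Let $p(v)=a_v+l_v+b_v$. If $v$ starts at time $s$, its \emph{sub-tasks} occupy $[s,s+a_v)$ and $[s+a_v+l_v,s+p(v))$. Its \emph{idle time} lies between them, and its \emph{span} is $[s,s+p(v))$. Two tasks \emph{overlap} if their spans intersect. In a schedule, all sub-tasks must be disjoint and overlapping tasks must be adjacent in $G$. The minimum length of a schedule is denoted by $\OPT$.

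We call $1|a_v,l_v,b_v,G|C_{max}$ the \emph{general problem}. In the \emph{stretched problem} $1|\alpha(v),G|C_{max}$, every task satisfies $a_v=l_v=b_v=\alpha(v)$, and $\alpha(v)$ is its \emph{factor}.

When $G$ is complete, the stretched problem is strongly NP-hard \cite{OP}. The general problem is then approximable within $3.5$, but not within $2-\varepsilon$ unless $\mathcal P=\mathcal{NP}$ \cite{AK}. Darties, Giroudeau, K\"onig and Simonin \cite{DGKS} asked how the topology of $G$ governs the stretched problem. They solved chains, proved NP-hardness for stars and for bipartite graphs of maximum degree three, and left trees of bounded degree open. They also gave approximation schemes for stars and for complete $1$-stage bipartite graphs, and constant ratios for $1$-stage and $2$-stage bipartite graphs. A companion paper \cite{GKDS} rules out a PTAS on bipartite graphs of maximum degree four. Parameterized questions are studied in \cite{BG}.

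The two schemes of \cite{DGKS} concern instances in which each task is either a bin or an item, so that subset sum algorithms apply. We know of no earlier scheme for stretched tasks on planar or complete graphs, nor for general tasks on trees.

\subsection{Contribution}

Our main results are two approximation schemes.

The first one (Theorem~\ref{thm:minor}) treats the \emph{general} problem on graphs that exclude a fixed minor, such as planar graphs. General tasks can interlock in long chains, and durations cannot be rounded, since a change of one unit may destroy an overlap. We show that a nearly optimal schedule consists of nested clusters of bounded size. Each cluster is timed exactly, and only the room that it offers to much shorter clusters is rounded.

The second one (Theorem~\ref{thm:channel}) treats the stretched problem on the dense graphs that arise from interference. In a \emph{$d$-channel representation} of $G$, each task $v$ emits on a set $S_v$ and listens on a set $R_v$, each of at most $d$ channels. Distinct tasks $u,v$ are non-adjacent exactly when $S_u\cap R_v\ne\emptyset$ or $S_v\cap R_u\neq\emptyset$. The total number of channels is unrestricted. Giving each task one channel, as in the application that motivates \cite{DGKS}, yields the complete multipartite graphs. These include the complete graphs of Orman and Potts \cite{OP}. Complements of $d$-degenerate graphs are also covered: let $S_v=\{v\}$, and let $R_v$ consist of the later non-neighbours of $v$ in a degeneracy order.

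Together with new hardness results, the two schemes locate the boundary of approximability in three large families of topologies. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{4.3cm}|l|p{7.6cm}|}
\hline
\textbf{Topology}&\textbf{Tasks}&\textbf{Result}\\\hline
Fixed excluded minor&general&PTAS (Theo.~\ref{thm:minor})\\\hline
Given $d$-channel representation, $d$ fixed&stretched&PTAS (Theo.~\ref{thm:channel})\\\hline
Cographs&stretched&APX-hard (Theo.~\ref{thm:cograph})\\\hline\hline
Class closed under topological minors&both&PTAS iff some subcubic graph is missing (Theo.~\ref{thm:top})\\\cline{2-3}
&stretched&Pseudo-polynomial iff treewidth is bounded; polynomial iff degree is bounded too (Theo.~\ref{thm:top})\\\hline
Finitely many forbidden subgraphs&both&PTAS iff one of them is a disjoint union of paths and subdivided claws (Theo.~\ref{thm:sub})\\\hline
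One forbidden induced subgraph $H$&stretched&PTAS iff $H$ is a proper induced subgraph of $P_4$ (Theo.~\ref{thm:ind})\\\hline
\end{tabular}
\caption{Results of this paper. The equivalences assume $\mathcal P\ne\mathcal{NP}$.}\label{tab}
\end{table}

A graph is \emph{subcubic} if its maximum degree is at most three. We write $P_t$ for the path on $t$ vertices and $\overline H$ for the complement of $H$. A \emph{cograph} is a graph with no induced $P_4$. As in \cite{DGKS}, let $\seq(X)=\sum_{v\in X}p(v)$. We put $W=\seq(V)$.

\begin{remark}\label{rem:basic}
Deleting a set $X$ of tasks keeps a schedule feasible, and $X$ can be appended sequentially at cost $\seq(X)$. If cliques of $G$ have at most $\omega$ vertices, every schedule of $X$ has length at least $\seq(X)/\omega$. Finally, $\OPT$ is additive over the components of $G$, because the components of the overlap relation occupy disjoint intervals.
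\end{remark}

\subsection{Prerequisites}

\subsubsection{Performance ratio and known results}

A PTAS returns, for each fixed $\varepsilon>0$, a schedule of length at most $(1+\varepsilon)\OPT$ in polynomial time. We call a problem \emph{APX-hard} if some constant ratio larger than $1$ is NP-hard to achieve. We use the following results.

\begin{enumerate}
\item[(R1)] The minimum size $\tau$ of a vertex cover is NP-hard to compute on cubic planar graphs \cite{Moh}. On cubic graphs it is NP-hard to estimate within some constant ratio larger than $1$ \cite{AlK}.
\item[(R2)] For a fixed graph $H$ and a fixed integer $q\ge2$, the vertices of a graph with no $H$ minor can be split in polynomial time into $q$ sets, such that deleting any one set leaves a graph whose treewidth is bounded in terms of $H$ and $q$ \cite{DeV,DHK}.
\item[(R3)] The graphs that exclude a fixed planar minor have bounded treewidth \cite{RS}. Moreover, a subcubic minor of a graph is also a topological minor of it.
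\item[(R4)] The stretched problem is NP-hard on stars \cite[Theorem 3]{DGKS}.
\end{enumerate}

\subsubsection{Nesting forests}

For stretched tasks, a \emph{block} is either a \emph{single} task, of length $3\alpha$, or a \emph{pair} of adjacent tasks with the same factor $\alpha$, of length $4\alpha$. The two tasks of a pair are \emph{partners}. A \emph{nesting forest} is a partition of the tasks into blocks, together with a rooted forest on these blocks, such that:
\begin{itemize}
\item pairs are leaves;
\item the children of a single task $u$ have total length at most $\alpha(u)$;
\item every task is adjacent to all its ancestors.
\end{itemize}
Its \emph{length} is the total length of its roots. The next lemma restates \cite[Remark 1]{DGKS} and the ratio $3/2$ recalled in \cite[Section 4]{DGKS}.

\begin{lem}\label{lem:forest}
For stretched tasks, $\OPT$ is the minimum length of a nesting forest. Every schedule of a set $X$ has length at least $\frac23\seq(X)$.
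\end{lem}

\begin{proof}
Given a forest, interleave the tasks of each pair, place children consecutively in the idle time of their parent, and place the roots consecutively. This is a schedule of the same length. A task overlaps only its partner, its ancestors and its descendants.

Conversely, let $u$ and $v$ overlap in a schedule, with $u$ starting first. The first sub-task of $v$ lies in the idle time of $u$, so $\alpha(v)\le\alpha(u)$. Either all of $v$ lies there, or the second sub-task of $u$ lies in the idle time of $v$. In the latter case $\alpha(u)=\alpha(v)$ and both idle times are full, and we make $\{u,v\}$ a pair. A task whose idle time contains one member of a pair overlaps the other member and is longer, so it contains both. Hence two blocks have disjoint spans, or one lies in the idle time of the other, which is single. This containment defines a nesting forest that is no longer than the schedule.

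For the last statement, the value of $\seq$ on a subtree is at most $3/2$ times the length of its root. Indeed it is $6\alpha$ for a pair, and by induction at most $3\alpha+\frac32\alpha$ for a single root.
\end{proof}

\subsubsection{A labelling problem}

In a \emph{labelling instance}, each vertex of a graph has an explicit list of labels, each label has a cost, and each edge has a set of allowed pairs of labels. Each vertex also has $r$ \emph{counters}. A label of $v$ fixes a capacity for each counter of $v$. It may also send a non-negative integer \emph{load} to one counter of one neighbour. A choice of labels is \emph{valid} if all edges carry allowed pairs and no counter receives more than its capacity. The following dynamic program is standard; see \cite{JMS} for similar ones in scheduling.

\begin{lem}\label{lem:dp}
Fix $w$ and $r$. Suppose that the graph has treewidth at most $w$. Suppose also that, for each counter, at most $D$ values up to its largest capacity are sums of loads from distinct neighbours. Then a valid labelling of minimum cost can be found in time polynomial in $D$ and the size of the instance.
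\end{lem}

\begin{proof}
Compute a tree decomposition of width at most $w$ \cite{Bod} and make it nice, with each edge introduced exactly once. A state gives the labels of the vertices in a bag and the current values of their counters. States exceeding a capacity are discarded, so polynomially many remain. Introducing an edge checks its pair of labels and adds the loads sent along it. A join adds the counters of two states with equal labels. Forgetting a vertex pays the cost of its label. For each state we keep a cheapest partial labelling.
\end{proof}

\section{Computational complexity on sparse and dense graphs}

All tasks in this section are stretched. We first give exact algorithms, and then the reductions needed in Section~\ref{sec:boundary}.

\subsection{Bounded treewidth}

The next theorem answers, in particular, the question of \cite{DGKS} on trees of bounded degree.

\begin{thm}\label{thm:exact}
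On graphs of bounded treewidth, the stretched problem is solvable in pseudo-polynomial time. It is solvable in polynomial time if the degree is bounded as well.
\end{thm}

\begin{proof}
Let $w$ bound the treewidth. A task and its ancestors form a clique, so it has at most $w$ ancestors. A label of $v$ names at most one partner, which is a neighbour of equal factor. It also names a set $A$ of at most $w$ neighbours, with distinct factors larger than $\alpha(v)$. The member of $A$ of smallest factor is the parent of $v$.

If $v$ names $u$ as partner, we require that $u$ names $v$ and the same set $A$. If $u$ is the parent of $v$, we require that $u$ has no partner and names $A\setminus\{u\}$. The weight of $v$ is $2\alpha(v)$ if it has a partner and $3\alpha(v)$ otherwise. This weight is a cost when $A=\emptyset$. Otherwise it is a load on the only counter of the parent $u$, whose capacity is $\alpha(u)$.

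Valid labellings are exactly nesting forests, and cost equals length. The counter of $u$ takes at most $\min\{\alpha(u)+1,3^{\deg u}\}$ values, so Lemma~\ref{lem:dp} applies.
\end{proof}

\subsection{Subcubic, split and co-bipartite graphs}

All our reductions start from a cubic graph $F$ with $m$ vertices and vertex cover number $\tau$.

\begin{remark}\label{rem:gap}
Suppose that a polynomial reduction produces a number $Z$ and an instance with $|\OPT/Z-cm-c'\tau|<1/2$, for constants $c\ge0$ and $c'\ge1$. Since $\tau\ge m/2$, estimating $\OPT$ within $1+\varepsilon$ estimates $\tau$ within $1+O(\varepsilon+1/m)$. By (R1), these instances are APX-hard.
\end{remark}

As in \cite{GKDS}, our gadgets let a bin choose between shared items that fill it and a private item that almost does.

\begin{thm}\label{thm:hard}
The stretched problem is strongly NP-hard on planar subcubic graphs. It is APX-hard on each of the following classes:
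\begin{enumerate}
\item for any fixed $L$, the bipartite subcubic graphs in which all cycles, and all paths joining two vertices of degree three, have length more than $L$;
\item split graphs;
\item co-bipartite graphs.
\end{enumerate}
\end{thm}

\begin{proof}
An \emph{item of size} $s$ is a task of factor $s$, and a \emph{bin of capacity} $s$ is a task of factor $3s$. Each edge of $F$ becomes an item of size $2$. For each vertex $v$ of $F$, with incident edges $e_1,e_2,e_3$, we add:
\begin{itemize}
\item items $y_v$ and $z_v$ of sizes $4$ and $5$;
\item a bin of capacity $4$, adjacent to $e_1,e_2,y_v$;
\item a bin of capacity $6$, adjacent to $e_3,y_v,z_v$.
\end{itemize}
The graph is bipartite and subcubic. It is a subdivision of $F$ with pendant vertices, so it is planar if $F$ is. A nesting forest is a packing of items into adjacent bins. Its length is $W=126m$ minus three times the packed size.

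The two bins of $v$ hold a total size of $10$ only if they hold $\{e_1,e_2\}$ and $\{e_3,y_v\}$. The vertices where this happens form an independent set. Any independent set can be served in this way, while the other vertices reach $9$ with $y_v$ and $z_v$. Thus the maximum packed size is $10m-\tau$, and $\OPT=96m+3\tau$. This proves strong NP-hardness.

\emph{Class 1.} Replace an edge between a bin $B$ and an item $x$ of size $s$ by a path $B,x',B',x$. Here $x'$ is a new item of size $s$ and $B'$ is a new bin of capacity $s$. We claim that the maximum packed size grows by exactly $s$.

Given an old packing with $x$ in $B$, put $x'$ in $B$ and $x$ in $B'$. Given any other old packing, put $x'$ in $B'$. Conversely, take a new packing and remove $x'$ and $B'$. If $x'$ was not in $B$, we lose only the content of $B'$. If $x'$ was in $B$ and $x$ is in an old bin, then $B'$ was empty and we lose only $x'$. Otherwise we put $x$ in the place of $x'$, and again lose only the content of $B'$. The loss is at most $s$ in each case, which proves the claim.

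Applying this operation $L$ times along each edge gives a graph of Class 1 with $\OPT=c_Lm+3\tau$, where $c_L$ depends only on $L$. Remark~\ref{rem:gap} applies.

\emph{Classes 2 and 3.} Number the tasks of the first construction from $1$ to $n$, and multiply all factors by $Z=100n^2$. Then subtract $i$ from the factor of task $i$ if it is an item, and add $i$ if it is a bin. The feasible packings do not change, and $\OPT$ is within $3n^2$ of $Z(96m+3\tau)$. Two items now have distinct factors whose ratio is less than $3$, and so have two bins. Such tasks can never overlap. We may therefore turn the items into a clique, and then also the bins, without changing $\OPT$.
\end{proof}

\subsection{Cographs}

Pairs need exactly equal factors. Hence the incidences of $F$ can be stored in the factors, while the compatibility graph stays very simple.

\begin{thm}\label{thm:cograph}
The stretched problem is APX-hard on cographs, even when $G$ is the complete join of an independent set and a disjoint union of stars.
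\end{thm}

\begin{proof}
Number the edges of $F$ from $1$ to $m'=3m/2$. There will be $n=5m+m'$ tasks; let $Z=100n^2$. Each edge $e$ gives an \emph{edge task} of factor $3Z+e$. Each vertex $v$ gives a star. Its centre is a bin $B_v$ of factor $27Z+9m'$. Its leaves are a task $y_v$ of factor $8Z$ and, for each edge $e$ at $v$, a \emph{copy} of $e$ with factor $3Z+e$. The edge tasks are pairwise non-adjacent, and are adjacent to all other tasks.

In a nesting forest, every pair consists of an edge task and one of its copies, and only bins have children. Call edge tasks and copies \emph{small}. Define \emph{nominal} lengths by dropping the terms without $Z$ and dividing by $3Z$. They are $3$ for a small single task, $4$ for a pair, $8$ for $y_v$ and $27$ for a bin. Blocks fit in a bin exactly when their nominal total is at most $9$. The total $9$ is reached only by three small single tasks, and we then call the bin \emph{full}.

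Consider a forest with $i$ unpaired edge tasks and $j$ bins that are not full. Its nominal length is at least
\[
(44m+3m')-2(m'-i)-(9m-j)=35m+m'+2i+j .
\]
Let $U$ be the set of vertices that have a paired copy. If $v\in U$ and $B_v$ is full, then $B_v$ contains an unpaired edge task. Hence $|U|\le i+j$. Adding one endpoint of each unpaired edge to $U$ gives a vertex cover, so $\tau\le 2i+j$.

Conversely, let $U$ be a minimum vertex cover. Pair each edge task with its copy at an endpoint in $U$. Put $y_v$ in $B_v$ if $v\in U$, and put the three copies of the star in $B_v$ otherwise. The nominal length is $35m+m'+\tau$.

The true length of any forest differs from $3Z$ times its nominal length by at most $27m'n<Z$. So Remark~\ref{rem:gap} applies, with $3Z$ in place of $Z$.
\end{proof}

\section{Polynomial-time approximation schemes}

Both schemes begin by separating the tasks into levels of very different lengths. This is the shifting technique \cite{Bak,HM}. Grouping by orders of magnitude is also familiar from multiple knapsack problems \cite{CKP,CK}.

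Fix an integer $k\ge3$ and let $\kappa=k^{2k}$. Put $v$ in band $j$ if $k^{2j}\le p(v)<k^{2j+2}$. For some residue $j_0$ modulo $k$, the tasks in the bands $j\equiv j_0$ have $\seq$ at most $W/k$. We set them aside and append them at the end. With $\delta_g=k^{2(j_0+gk)+1}$ for $g\in\mathbb Z$, the remaining tasks split into \emph{levels} $V_g$ such that
\begin{equation}\label{eq:levels}
k\delta_g\le p(v)<\delta_{g+1}/k\quad(v\in V_g),\qquad \delta_{g+1}=\kappa\delta_g .
\end{equation}
We call such an instance \emph{layered}. It has at most $n$ non-empty levels, and
\begin{equation}\label{eq:budget}
\sum_g |V_g|\,\delta_g\le W/k .
\end{equation}
We can thus afford an error of $O(\delta_g)$ for each task of level $g$.

\subsection{General tasks on minor-free graphs}

Until Theorem~\ref{thm:minor}, the instance is layered and $G$ has treewidth at most a constant $w$. Let $\omega=w+1$, which bounds the size of cliques.

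The \emph{events} of a task are the four endpoints of its sub-tasks. In a schedule, a \emph{cluster} of level $g$ is a connected component of the overlap relation on $V_g$. It induces a connected subgraph of $G$. The union of its spans is an interval, called the span of the cluster. A schedule is \emph{tidy} if:
\begin{enumerate}
\item[(T1)] the span of each cluster of level $g$ has length at most $\delta_{g+1}$;
\item[(T2)] no event of a task lies in the interior of the span of a cluster of lower level.
\end{enumerate}
Under (T1), Remark~\ref{rem:basic} gives $\seq(C)\le\omega\delta_{g+1}$ for every cluster $C$ of level $g$. So a cluster has at most $N=\omega\kappa$ tasks.

\begin{lem}\label{lem:tidy}
There is a tidy schedule of length at most $\OPT+(1+8\omega)W/k$.
\end{lem}

\begin{proof}
Start from an optimal schedule. For each level $g$, place on the time axis a grid of step $\delta_{g+1}$ with a uniformly random offset. Delete the tasks of $V_g$ whose spans contain a grid point. By \eqref{eq:levels}, each task is deleted with probability less than $1/k$. We fix offsets for which the deleted tasks have $\seq$ at most $W/k$. Now (T1) holds.

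Next delete all clusters that violate (T2). This does not change the other clusters. An event of level $g$ lies in the span of at most one cluster of each level $h<g$. These clusters have total $\seq$ at most $\sum_{h<g}\omega\delta_{h+1}\le2\omega\delta_g$. Each task has four events, so by \eqref{eq:budget} this step deletes at most $8\omega W/k$.

Finally append all deleted tasks sequentially. This preserves (T1) and (T2).
\end{proof}

\paragraph{Patterns.} A \emph{pattern} $\pi$ of level $g$ consists of:
\begin{itemize}
\item a non-empty set $C\subseteq V_g$ of at most $N$ tasks, with $G[C]$ connected;
\item a linear order $e_1,\dots,e_{4|C|}$ of the events of $C$;
\item integers $q_j\in\{0,\dots,\kappa\}$ for $1\le j<4|C|$.
\end{itemize}
The order must list the events of each task in their natural order. For any two sub-tasks, and for the spans of any two non-adjacent tasks, it must put the end of one before the start of the other. A \emph{realization} of $\pi$ is a choice of starting times for which the event times satisfy
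\begin{equation}\label{eq:real}
q_j\delta_g\le e_{j+1}-e_j\le(q_j+1)\delta_g\quad\text{for all }j,\qquad e_{4|C|}-e_1\le\delta_{g+1}.
\end{equation}
Every realization is a feasible schedule of $C$ with the exact durations. There are polynomially many patterns, and \eqref{eq:real} is a linear system in the starting times. We keep only the patterns that have a realization, and we fix one realization for each.

The interval $[e_j,e_{j+1})$, which may be empty, is \emph{cell} $j$. Let $Q_j(\pi)$ be the set of tasks whose first event is among $e_1,\dots,e_j$ and whose last event is not. Cell $j$ is \emph{free} if $Q_j(\pi)\ne\emptyset$ and every sub-task whose start is among $e_1,\dots,e_j$ also has its end there. These notions depend only on the pattern. In every realization, a free cell lies in the idle time of each task of $Q_j(\pi)$ and meets no other span of $C$.

Let $\nu(\pi)=\delta_g\sum_jq_j$. Every realization has length between $\nu(\pi)$ and $\nu(\pi)+4|C|\delta_g$.

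\paragraph{Labels.} Number the tasks arbitrarily, and call the task of smallest number in a set its \emph{leader}. A label of $v\in V_g$ is a triple $(\pi,A,z)$ as follows.
\begin{itemize}
\item $\pi$ is a pattern whose set $C$ contains $v$.
\item $A$ is a set of at most $\omega$ tasks of higher levels, each adjacent to all tasks of $C$.
\item $z$ is void if $A=\emptyset$. Otherwise $z=(u,j)$ with $u\in A$ and $1\le j<4N$.
\end{itemize}
The set $A$ stands for the tasks that surround $C$, and $z$ for the cell that receives $C$. When $v$ has the label $(\pi,A,z)$, we require for each neighbour $u$:
\begin{enumerate}
\item[(L1)] if $u\in C$, then $u$ has the same label as $v$;
\item[(L2)] if $z=(u,j)$ and $u$ has the label $(\pi',A',z')$, then $j$ is a free cell of $\pi'$, the leader of $Q_j(\pi')$ is $u$, and $A=A'\cup Q_j(\pi')$.
\end{enumerate}
Each task has $4N$ counters. Its label gives counter $j$ the capacity $n(q_j+1)$, or $0$ if its pattern has no cell $j$. Only the leader of $C$ pays a cost or sends a load. If $A=\emptyset$, it pays $\nu(\pi)$. If $z=(u,j)$ with $u\in V_h$, it sends the load $\lfloor n\nu(\pi)/\delta_h\rfloor$ to counter $j$ of $u$.

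The lists of labels have polynomial size, and capacities are at most $n(\kappa+1)$. By Lemma~\ref{lem:dp}, a valid labelling of minimum cost can be found in polynomial time.

\begin{lem}\label{lem:complete}
Every tidy schedule yields a valid labelling whose cost is at most its length.
\end{lem}

\begin{proof}
Order the events of each cluster by time, with ends of sub-tasks before starts in case of a tie. For a cluster of level $g$, put $q_j=\lfloor(e_{j+1}-e_j)/\delta_g\rfloor$. By (T1), this is a pattern and the schedule realizes it.

For a cluster $C$, let $A(C)$ be the set of tasks of higher levels that overlap some task of $C$. If $u\in A(C)$, then by (T2) the span of $C$ lies within a sub-task of $u$ or within its idle time. The first case is infeasible. Hence $A(C)$ is a clique, and its members are adjacent to all of $C$.

Suppose $A(C)\ne\emptyset$, and let $h$ be its lowest level. The tasks of $A(C)\cap V_h$ overlap pairwise, so they belong to one cluster $C'$, with pattern $\pi'$. By (T2), the span of $C$ lies in one cell $j$ of $C'$. This cell is free and $Q_j(\pi')=A(C)\cap V_h$. By (T2) for $C'$, the span of a task above level $h$ either contains the span of $C'$ or misses it. Therefore $A(C)=A(C')\cup Q_j(\pi')$. Let $z=(u,j)$, where $u$ is the leader of $Q_j(\pi')$. Labelling the tasks of each cluster by its pattern, $A(C)$ and $z$ satisfies (L1) and (L2).

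Two distinct clusters with $A(C_1)=A(C_2)$ have disjoint spans. This is clear if they have the same level. If $C_1$ is lower and the spans meet, then $A(C_1)$ contains a task of $C_2$, whereas $A(C_2)$ does not. So the clusters assigned to one cell have total length at most the length of that cell, and the capacities are respected. Likewise, the clusters with $A(C)=\emptyset$ have total length at most that of the schedule.
\end{proof}

\begin{lem}\label{lem:sound}
A valid labelling of cost $c$ can be turned in polynomial time into a schedule of length at most $c+16W/k$.
\end{lem}

\begin{proof}
By (L1) and the connectivity of $G[C]$, all tasks of a set $C$ that occurs in a label carry that label. These sets therefore partition $V$; we call them \emph{groups}. Time each group by the fixed realization of its pattern $\pi$, and write its length as $\nu(\pi)+\eta(C)$. By \eqref{eq:budget}, $\sum_C\eta(C)\le4W/k$.

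A group with $z=(u,j)$ is a \emph{candidate} for cell $j$ of the group of $u$. Consider one such cell, of level $h$. By (L2), all its candidates load the same counter. There are at most $n$ of them, so their values $\nu$ sum to at most $(q_j+2)\delta_h$. Each has length at most $\delta_h$ by \eqref{eq:real}, and the cell has length at least $q_j\delta_h$.

Insert the candidates consecutively into the cell until one does not fit, and reject that one and the remaining ones. If any is rejected, the inserted length exceeds $(q_j-1)\delta_h$. So the rejected length is at most $3\delta_h$ plus the sum of $\eta$ over the candidates of this cell.

Do this for all cells. Then execute sequentially the rejected groups and the groups with $A=\emptyset$, each with everything inserted in it. This is well defined, since a group is inserted only into a group of higher level. A group $C$ has fewer than $4|C|$ cells, so the length is at most
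\[
c+\sum_C\eta(C)+12\sum_h|V_h|\delta_h\le c+16W/k .
\]

It remains to check feasibility between groups. Suppose that $v\in C$ and $u\in C'$ overlap, with $C\ne C'$. Up to symmetry, a chain of insertions places $C$ inside a free cell $j$ of the pattern $\pi'$ of $C'$. Then $u\in Q_j(\pi')$, and $v$ lies in the idle time of $u$. Applying (L2) along the chain shows that $Q_j(\pi')$ is contained in the set $A$ of $C$. Hence $u$ and $v$ are adjacent.
\end{proof}

\begin{thm}\label{thm:minor}
For every fixed graph $H$, the problem $1|a_v,l_v,b_v,G|C_{max}$ admits a PTAS on graphs with no $H$ minor.
\end{thm}

\begin{proof}
First let $G$ have treewidth at most $w$. The layering step and Lemmas~\ref{lem:tidy}--\ref{lem:sound} give a schedule of length at most $\OPT+(18+8\omega)W/k$. Since $W\le\omega\OPT$, a large enough constant $k$ gives any desired ratio above $1$.

Now let $G$ have no $H$ minor, so that $W\le|V(H)|\OPT$. Apply (R2) with $q\ge2|V(H)|/\varepsilon$. One of the $q$ sets, say $X$, satisfies $\seq(X)\le\varepsilon\OPT/2$. Schedule $G-X$ within the ratio $1+\varepsilon/2$ and append $X$.
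\end{proof}

\subsection{Stretched tasks on channel graphs}

We say that $G$ has $T$ \emph{types} if each task is given one of $T$ types, and two distinct tasks are adjacent exactly when their types are \emph{compatible}. Compatibility is a symmetric relation, and a type may be compatible with itself. We first reduce to this case by merging channels.

\begin{lem}\label{lem:hash}
Fix $d\geq1$ and let $M=3d^2k$. From a $d$-channel representation of $G$, one can compute in polynomial time a list of spanning subgraphs of $G$, each with $4^M$ types. For one of them, the optimum of the stretched problem is at most $\OPT+W/k$.
\end{lem}

\begin{proof}
Carter and Wegman \cite{CW} construct a polynomial family of maps $f$ from the channels to $\{1,\dots,M\}$ in which two distinct channels collide with probability at most $1/M$. Let $G_f$ be represented by the sets $f(S_v)$ and $f(R_v)$, and let this pair of sets be the type of $v$. Then $G_f$ is a subgraph of $G$. It misses a given edge with probability at most $2d^2/M$.

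Take an optimal nesting forest, and let $\mathrm{anc}(v)$ be the number of ancestors of $v$. By Lemma~\ref{lem:forest}, the descendants of a task $u$ have $\seq$ at most $\frac32\alpha(u)=p(u)/2$. Summing over $u$ gives $\sum_v\mathrm{anc}(v)p(v)\le W/2$. Move $v$ to the end of the schedule if $G_f$ misses an edge from $v$ to its partner or to an ancestor. The result is feasible for $G_f$. The expected increase in length is at most
\[
\frac{2d^2}{M}\sum_v(\mathrm{anc}(v)+1)p(v)\le \frac Wk .\qedhere
\]
\end{proof}

Until Theorem~\ref{thm:channel}, the instance is stretched and layered, and has a constant number $T$ of types.

\paragraph{Pieces and profiles.} A \emph{piece} of level $g$ is a nesting forest with one root on a subset of $V_g$, together with a \emph{tag}. The tag is a set of types, each compatible with the types of all tasks of the piece. By \eqref{eq:levels}, a piece has length at most $\delta_{g+1}$. By Lemma~\ref{lem:forest}, it then has at most $\kappa$ tasks.

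Each single task $u$ of a piece has a \emph{hole}. The size of the hole is $\alpha(u)$ minus the total length of the children of $u$. Its tag is the tag of the piece, enlarged by the types of $u$ and of its ancestors in the piece.

The \emph{profile} of a set of pieces is the vector $(x_A,y_A)_A$, indexed by the sets $A$ of types. Here $x_A$ is the total length of the pieces with tag $A$, and $y_A$ is the total size of the holes with tag $A$. Distances between profiles are taken in the $\ell_1$ norm. The norm of a profile is at most twice the $\seq$ of its tasks.

A \emph{plan} for level $g$ is a partition of $V_g$ into pieces. Given one plan for each non-empty level, with profiles $(x^g,y^g)$, let
\begin{equation}\label{eq:phi}
\Phi=\sum_A\ \max_g\Bigl(\sum_{h\ge g}x^h_A-\sum_{h>g}y^h_A\Bigr).
\end{equation}
If the profiles move by a total distance $t$, then $\Phi$ changes by at most $t$.

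The term of $A$ can be computed by a scan. Start with an empty \emph{stock} and visit the levels from the highest to the lowest. At level $g$, withdraw $x^g_A$ from the stock, or as much as it holds, and call the missing amount the \emph{shortfall}. Then add $y^g_A$ to the stock. The cumulative shortfall after level $g$ is the maximum of its previous value and the bracket in \eqref{eq:phi}. Hence $\Phi$ is the total shortfall over all tags.

\begin{lem}\label{lem:phi}
Some choice of plans has $\Phi\le\OPT$. Any choice of plans can be turned in polynomial time into a schedule of length at most $\Phi+W/k$.
\end{lem}

\begin{proof}
Cut an optimal nesting forest at all links between different levels. Tag each resulting tree with the types of the former ancestors of its root. A piece with tag $A\ne\emptyset$ was placed in a hole of higher level with tag $A$, so the term of $A$ in \eqref{eq:phi} is zero. No hole has an empty tag, so the term of $\emptyset$ is the total length of the former roots, which is $\OPT$.

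Conversely, take any plans and fix a tag $A$. Lay the holes with tag $A$ end to end on $[0,\infty)$, by decreasing level, and put a pointer at $0$. Visit the levels downwards. At level $g$, let $Y=\sum_{h>g}y^h_A$, and lay the pieces of this level with tag $A$ end to end from the pointer. A piece that lies within one hole inside $[0,Y]$ becomes a child of the owner of that hole. The other pieces become roots. Then advance the pointer by $x^g_A$, but not beyond $Y$.

Doing this for all tags respects the sizes of the holes. By induction from the highest level, the types of all ancestors of the root of a piece belong to its tag. So we obtain a nesting forest.

The pieces that start at or after $Y$ have total length at most the shortfall of level $g$. Any other root contains, in its interior, the right end of a hole of some level $h>g$. Its length is at most $\delta_h$, and we charge it to that hole. The pointer then reaches or passes this end, so each hole is charged at most once. By \eqref{eq:budget}, the charges sum to at most $W/k$.
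\end{proof}

It remains to list nearly all profiles of one level. The difficulty is that a task can be both an item and a bin, so its factor can be rounded neither up nor down. We keep all factors and exchange blocks between pieces. This is a two-sided version of the linear grouping of \cite{FL}.

\paragraph{Shapes and templates.} The \emph{shape} of a piece of level $g$ records its tag, its rooted tree, and, at each node, the types and the value $\lfloor\alpha/\delta_g\rfloor$ of the block. We consider only shapes whose types satisfy the compatibilities required in a piece. Their number is bounded in terms of $k$ and $T$. For each piece we fix an identification of its blocks with the nodes of its shape. Let $c(\rho)=3$ if the node $\rho$ holds a single task, and $c(\rho)=4$ if it holds a pair.

A \emph{template} is a shape with an interval $[\mathrm{lo}(\rho),\mathrm{hi}(\rho)]$ at each node $\rho$. Both ends must be factors of tasks of $V_g$ that have the rounded value prescribed at $\rho$. We also require
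\begin{equation}\label{eq:template}
\sum_{\rho'\text{ child of }\rho}c(\rho')\,\mathrm{hi}(\rho')\le \mathrm{lo}(\rho)\qquad\text{for each node }\rho .
\end{equation}
To \emph{fill} a template is to choose disjoint blocks, one per node, with the prescribed types and with factors in the intervals. By \eqref{eq:template}, every filling is a piece of the given shape.

\begin{lem}\label{lem:exchange}
Let $\Gamma=(4k\kappa)^\kappa$. From the blocks of $s$ disjoint pieces of the same shape, one can form at least $(1-1/k)s$ disjoint fillings of at most $\Gamma$ templates of that shape.
\end{lem}

\begin{proof}
If $s<2k\kappa$, give each piece its own template, with intervals reduced to points. Otherwise let $t=\lfloor s/(2k\kappa)\rfloor\ge s/(4k\kappa)$. At each node, sort the $s$ blocks by non-decreasing factor and cut the list into \emph{runs} of $t$ blocks, the last one possibly shorter. There are at most $4k\kappa$ runs. For a block $\beta$ outside the first run, let $\beta^-$ be the block $t$ places earlier. It belongs to the preceding run.

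For a node $\rho$ and a child $\rho'$, define a partial map from the blocks at $\rho$ to the blocks at $\rho'$. It sends $\beta$ to $\gamma^-$, where $\gamma$ is the original child of $\beta^-$ at $\rho'$. This map is injective, and it is undefined on at most $2t$ blocks.

Start from each of the $s$ blocks at the root and follow these maps down the tree. By injectivity, different starts never reach the same block, and each of the fewer than $\kappa$ links stops at most $2t$ starts. Hence at least $s-2t\kappa\ge(1-1/k)s$ starts select a block at every node.

For such a start, let $\mathrm{lo}(\rho)$ and $\mathrm{hi}(\rho)$ be the smallest and the largest factor in the run of the block selected at $\rho$. Suppose that $\beta$ is selected at a node $\rho$ with children, and let $\gamma_{\rho'}$ be the original children of $\beta^-$. The run selected at $\rho'$ precedes $\gamma_{\rho'}$, and $\beta^-$ precedes the run selected at $\rho$. Therefore
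\[
\sum_{\rho'}c(\rho')\,\mathrm{hi}(\rho')\le\sum_{\rho'}c(\rho')\,\alpha(\gamma_{\rho'})\le\alpha(\beta^-)\le\mathrm{lo}(\rho).
\]
So the intervals form a template, and the selected blocks fill it. The template is determined by one run per node, which leaves at most $\Gamma$ possibilities.
\end{proof}

\begin{lem}\label{lem:list}
For each level $g$, one can compute in polynomial time a list of plans such that the profile of every plan is within distance $15\,\seq(V_g)/k$ of a listed profile.
\end{lem}

\begin{proof}
A \emph{request} specifies at most $\Gamma$ templates of each shape, each with a multiplicity of at most $n$. There are polynomially many templates and a bounded number of shapes, so there are polynomially many requests.

For each request, we test whether disjoint fillings with these multiplicities exist. Call a node of a requested template a \emph{kind}. The number of kinds is bounded, and we need a prescribed number of blocks of each kind. A block contains tasks of only one factor, so different factors contribute independently. The tasks of one factor can supply a vector of block counts exactly when two conditions hold: the vector uses only kinds whose interval contains this factor, and it needs no more tasks of any type than there are. We scan the factors and maintain the set of attainable sums of such vectors. This set has polynomial size.

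If the request can be met, we form the fillings and turn each unused task into a piece with empty tag. We add this plan to the list.

Now take any plan and write $W_g=\seq(V_g)$. Applying Lemma~\ref{lem:exchange} to each shape gives a request that can be met. Consider the plan listed for it. Match its fillings with distinct original pieces of the same shapes, so that within each shape the originals of smallest $\seq$ stay unmatched. The unmatched originals have total $\seq$ at most $W_g/k$.

In two matched pieces, corresponding factors differ by at most $\delta_g$. A block thus contributes at most $4\delta_g$ to the distance through its length, and at most $\delta_g$ through its own hole. So the matched pieces contribute at most $5|V_g|\delta_g\le5W_g/k$ in total. Their total $\seq$ differs between the two plans by at most $3W_g/k$. Hence the unused tasks have $\seq$ at most $4W_g/k$. The distance is at most $(5+2\cdot1+2\cdot4)W_g/k$.
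\end{proof}

\begin{thm}\label{thm:channel}
For every fixed $d$, the problem $1|\alpha(v),G|C_{max}$ admits a PTAS when a $d$-channel representation of $G$ is given. In particular, it admits a PTAS on complete graphs and on complete multipartite graphs.
\end{thm}

\begin{proof}
Consider first a layered instance with $T$ types, and compute the lists of Lemma~\ref{lem:list}. By Lemma~\ref{lem:phi}, some choice of listed plans has $\Phi\le\OPT+15W/k$.

Round all coordinates of the listed profiles down to multiples of $\mu=W/(kn2^{T+1})$. For any choice of plans, this changes $\Phi$ by at most $W/k$. In the scan that computes the rounded $\Phi$, each of the $2^T$ stocks is a multiple of $\mu$ between $0$ and $W$. So there are polynomially many stock vectors. Dynamic programming over the levels, with the stock vector as state and the shortfall as cost, minimizes the rounded $\Phi$. The plans found have $\Phi\le\OPT+17W/k$. Lemma~\ref{lem:phi} turns them into a schedule of length at most $\OPT+18W/k$.

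For a $d$-channel instance, apply the layering step and this algorithm to each graph of Lemma~\ref{lem:hash}, and keep the best schedule. Its length is at most $\OPT+20W/k$. By Lemma~\ref{lem:forest}, this is at most $(1+30/k)\OPT$.
\end{proof}

\section{The boundary between approximation schemes and APX-hardness}\label{sec:boundary}

We now combine the schemes with the reductions. The graph-theoretic case distinctions in Theorems~\ref{thm:top} and~\ref{thm:sub} follow a known framework; see \cite{JMO}.

\begin{thm}\label{thm:top}
Let $\mathcal C$ be a class of graphs closed under topological minors.
\begin{enumerate}
\item If some subcubic graph is not in $\mathcal C$, the general problem admits a PTAS on $\mathcal C$. Otherwise even the stretched problem is APX-hard on $\mathcal C$.
\item If $\mathcal C$ has bounded treewidth, the stretched problem is pseudo-polynomial on $\mathcal C$. Otherwise it is strongly NP-hard.
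\item If $\mathcal C$ has bounded treewidth and bounded degree, the stretched problem is polynomial on $\mathcal C$. Otherwise it is NP-hard.
\end{enumerate}
\end{thm}

\begin{proof}
If a subcubic graph $H$ is not in $\mathcal C$, then by (R3) no graph of $\mathcal C$ has an $H$ minor. Item 1 thus follows from Theorems~\ref{thm:minor} and~\ref{thm:hard}. The algorithms of Items 2 and 3 are those of Theorem~\ref{thm:exact}. If the treewidth is unbounded, then by (R3) $\mathcal C$ contains all planar subcubic graphs, and Theorem~\ref{thm:hard} applies. If the degree is unbounded, then $\mathcal C$ contains all stars, and (R4) applies.
\end{proof}

\begin{thm}\label{thm:sub}
Let $\mathcal H$ be a finite set of graphs, and let $\mathcal C$ be the class of graphs with no subgraph in $\mathcal H$. If every component of some $H\in\mathcal H$ is a path or a subdivision of $K_{1,3}$, the general problem admits a PTAS on $\mathcal C$. Otherwise even the stretched problem is APX-hard on $\mathcal C$.
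\end{thm}

\begin{proof}
Such a graph $H$ is subcubic and is a subgraph of each of its subdivisions. So the graphs of $\mathcal C$ have no $H$ minor, and Theorem~\ref{thm:minor} applies. Otherwise each $H\in\mathcal H$ has a cycle, a vertex of degree at least four, or two vertices of degree three in one component. Then $\mathcal C$ contains Class 1 of Theorem~\ref{thm:hard} whenever $L\ge|V(H)|$ for all $H\in\mathcal H$.
\end{proof}

\begin{thm}\label{thm:ind}
Let $\mathcal C$ be the class of graphs with no induced copy of a fixed graph $H$.
\begin{enumerate}
\item If $H$ is a proper induced subgraph of $P_4$, the stretched problem admits a PTAS on $\mathcal C$. Otherwise it is APX-hard on $\mathcal C$.
\item The general problem is APX-hard on $\mathcal C$ unless $H$ is $K_1$ or $K_2$, in which case it is trivial.
\end{enumerate}
\end{thm}

\begin{proof}
A proper induced subgraph of $P_4$ is an induced subgraph of $P_3$ or of $\overline{P_3}$. Graphs with no induced $\overline{P_3}$ are complete multipartite, and graphs with no induced $P_3$ are disjoint unions of cliques. Theorem~\ref{thm:channel} and Remark~\ref{rem:basic} give a PTAS in both cases.

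Any other $H$ has an induced $K_3$, $\overline{K_3}$, $C_4$, $\overline{C_4}$ or $P_4$. Indeed, the last three are the only graphs on four vertices that contain neither of the first two. According to the case, $\mathcal C$ contains all bipartite graphs, all co-bipartite graphs, all split graphs (for $C_4$ and $\overline{C_4}$), or all cographs. Theorems~\ref{thm:hard} and~\ref{thm:cograph} complete Item 1.

For Item 2, if $H$ is not complete, then $\mathcal C$ contains all complete graphs, and the lower bound of \cite{AK} applies. If $H$ contains $K_3$, Item 1 applies. In the remaining cases the graphs of $\mathcal C$ have no edges.
\end{proof}

\section{Conclusion}

Excluding a fixed minor from the compatibility graph gives a PTAS for arbitrary coupled-tasks. Bounding the number of channels per task gives a PTAS for stretched tasks. Assuming $\mathcal P\ne\mathcal{NP}$, these two schemes account for every class with a PTAS in the three families of Section~\ref{sec:boundary}. Theorem~\ref{thm:cograph} also limits any common generalization: its graphs arise from graphs of treewidth two by replacing a single vertex with an independent set of twins.

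The exponents of our running times grow very quickly with $1/\varepsilon$, and we do not know whether they can be made independent of it. Another open case is that of stretched tasks which occupy frequency intervals of arbitrary widths, so that $G$ is the complement of an interval graph.

\end{document}
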